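# Stable and Trap-Free Groups for Learning Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the groups on which the online algorithm of Arora and Sethares for learning rotations works. The algorithm can be run on any closed connected subgroup $G$ of $SO(n)$. The Frobenius error is shown to be a Lyapunov function if and only if $G$ is a product of orthogonal, unitary and symplectic groups acting on copies of their defining representations. A weaker requirement is that noise-free registration of point-clouds has no spurious local minima. This holds if and only if the weights of $G$ are the edges of a graph with no cycle of length five or more. The same condition characterizes convergence of the algorithm, with small steps, for almost every point-cloud and initial estimate. The non-classical irreducible groups that satisfy it form five infinite families and seven isolated cases, among them $G_2$ and $Spin(7)$.

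## 1 Introduction

An unknown rotation is often known to lie in a subgroup of $SO(n)$. It may be a quantum gate acting on density matrices, or a spatial rotation acting on spherical harmonics. In the batch version of the problem, one minimizes the registration error between two point-clouds over the subgroup. In the online version, the estimate is corrected after each pair of points.

For the full rotation group, Arora [1] introduced a multiplicative online update. Arora and Sethares [2] showed that on noise-free data it never increases the Frobenius distance to the true rotation. Regret on arbitrary data, also for the full group, was studied in [8]. Citing a representation theorem of Doran et al. [5], the authors of [2] remark that their results should carry over to any Lie group. This suggests a concrete question. Every compact connected Lie group is a closed subgroup of some $SO(n)$, and the update makes sense on every such subgroup. *On which subgroups is it stable, and on which does it converge?*

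Both parts are answered here in terms of the linear relations among the weights of the group. Stability in the sense of [2] holds exactly when there are no relations (Theorem 4.1). Convergence on point-clouds holds exactly when the relations are those of a graph whose cycles are triangles and quadrilaterals (Theorem 5.3). The irreducible groups of the second kind are listed in Theorem 6.1.

The closest earlier results concern particular groups and the trace function, which corresponds to isotropic data. Frankel [6] described its critical points on the classical groups. Birtea, Caşu and Comănescu [3] showed that on $SU(m)$ it has spurious local maxima exactly when $m\ge5$. Wu, Hsieh and Rabitz [17] found such maxima in higher representations of $SU(2)$. The criterion below covers all compact connected groups, all representations and all noise-free data.

Gorodski and Thorbergsson [7] classified the irreducible *taut* representations, a different condition that concerns all height functions on the orbit of a single vector. Their use of disconnected stabilizers as an obstruction reappears in Lemma 5.1. Two further ideas come from the Kuramoto model of coupled oscillators: twisted states [16] and a Hessian test of Ling, Xu and Bandeira [12].

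## 2 Online Algorithm

Let $G\subset SO(n)$ be a nontrivial closed connected subgroup with Lie algebra $\mathfrak g$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and the Frobenius norm. Let $\Pi$ be the orthogonal projection onto $\mathfrak g$.

At instance $t$ the learner receives a unit vector $x_t$, predicts $\hat y_t=\hat R_tx_t$, and observes $y_t=R_*x_t$, where $R_*\in G$ is unknown. The update with step size $\eta>0$ is

$$\hat R_{t+1}=\hat R_t\exp\Big(-4\eta\,\Pi\big(\hat R_t^T(\hat y_t-y_t)x_t^T\big)\Big).\tag{1}$$

For $G=SO(n)$ one has $2\Pi(M)=M-M^T$, so (1) is the update of [1, 2]. The error $A_t=R_*^T\hat R_t\in G$ satisfies

$$A_{t+1}=A_t\exp\big(4\eta\,\Pi(A_t^Tx_tx_t^T)\big).\tag{2}$$

The loss is $\ell_t=\|\hat y_t-y_t\|^2=2-2x_t^TA_tx_t$, and $\|\hat R_t-R_*\|^2=2n-2\operatorname{tr}A_t$. Thus the Frobenius error is a Lyapunov function if and only if (2) never decreases the trace, for any $A_t\in G$ and any unit vector $x_t$.

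For a point-cloud of unit vectors $x_1,\dots,x_N$, put $\Sigma=\sum_i x_ix_i^T$. The registration error is

$$\sum_i\|Ax_i-x_i\|^2=2\operatorname{tr}\Sigma-2F_\Sigma(A),\qquad F_\Sigma(A)=\operatorname{tr}(\Sigma A).$$

The gradient of $F_\Sigma$ on $G$ is $A\,\Pi(A^T\Sigma)$. By the Schur–Horn theorem [10], for $N\ge n$ every $\Sigma\succeq0$ of trace $N$ comes from a cloud of $N$ points.

A *trap* is a local maximum $A$ of $F_\Sigma$ on $G$ with $F_\Sigma(A)<\operatorname{tr}\Sigma$. The group is *trap-free* if no $\Sigma\succeq0$ has a trap.

The update, the loss and $F_\Sigma$ are all preserved by the conjugation $(A,x,\Sigma)\mapsto(gAg^T,gx,g\Sigma g^T)$ with $g\in G$. On $G$, "almost every" refers to Haar measure. Standard facts on compact groups and their representations are taken from [4].

## 3 Reduction of updates to a torus

Fix a maximal torus $T\subset G$ with Lie algebra $\mathfrak t$. Every element of $G$ is conjugate to an element of $T$. The space $\mathbb R^n$ is the orthogonal sum of a subspace fixed by $T$ and of invariant planes. On each oriented plane, $e^H$ is the rotation by an angle $\mu(H)=\langle\mu,H\rangle$, where $0\neq\mu\in\mathfrak t$. Reversing the orientation replaces $\mu$ by $-\mu$. Let $\Omega=-\Omega$ be the set of these *weights*, without multiplicities. It spans $\mathfrak t$ and lies in a lattice.

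A *circuit* is a relation

$$c_1\mu_1+\dots+c_k\mu_k=0\tag{3}$$

in which the $\mu_j\in\Omega$ are distinct up to sign and minimally linearly dependent, and the $c_j$ are positive integers with greatest common divisor one. Its length $h=\sum_jc_j$ is at least $3$.

We say that $\Omega$ is *the edge set of a simple graph* $\Gamma$ if an injective linear map on $\mathfrak t$ carries $\Omega$ onto the vectors $e_a-e_b$, with $a,b$ adjacent in $\Gamma$. The circuits are then the cycles of $\Gamma$. By duality, the elements $H\in\mathfrak t$ are parametrized by arbitrary real phases $\phi_a$ at the vertices, with $\mu_{ab}(H)=\phi_a-\phi_b$.

**Lemma 3.1.** *(i) Consider an invariant plane of weight $\mu$. Let $J$ be the quarter turn of this plane, extended by zero, and let $x_\mu$ be a unit vector in the plane. Then $\Pi J=2\mu$. On the input $x_\mu$, the update (2) sends $e^H\in T$ to $e^{H'}$, where*

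$$H'=H-4\eta\sin(\mu(H))\,\mu.\tag{4}$$

*(ii) For $\Sigma\succeq0$ there are numbers $p_\mu\ge0$, one for each pair $\pm\mu$, such that*

$$F_\Sigma(e^H)=\operatorname{tr}\Sigma-\sum_{\pm\mu}p_\mu\big(1-\cos\mu(H)\big).\tag{5}$$

*They are all positive if $\Sigma\succ0$.*

*(iii) Given a circuit (3) and angles with $\sum_jc_j\theta_j=2\pi$, some $H\in\mathfrak t$ has $\mu_j(H)\equiv\theta_j\pmod{2\pi}$ for all $j$.*

*Proof.* (i) The matrix $J$ commutes with $T$, hence so does $\Pi J$. Therefore $\Pi J\in\mathfrak t$. Since $\langle J,H\rangle=2\mu(H)$ on $\mathfrak t$, we get $\Pi J=2\mu$. The skew-symmetric part of $e^{-H}x_\mu x_\mu^T$ is $-\frac12\sin(\mu(H))J$, which gives (4).

(ii) Only the symmetric part of $e^H$ contributes to $F_\Sigma$. Take $p_\mu$ to be the trace of $\Sigma$ on the sum of the planes of weight $\pm\mu$.

(iii) Choose integers $k_j$ with $\sum_jc_jk_j=1$. The numbers $\theta_j-2\pi k_j$ satisfy the only linear relation among the $\mu_j$, so they equal $\mu_j(H)$ for some $H$. □

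## 4 Stability of updates

Call $G$ *classical* if there is an orthogonal decomposition $\mathbb R^n=\bigoplus_iV_i$ with $G=\prod_iG_i$, where $G_i$ acts only on $V_i$, as $SO(m)$, $U(m)$ or $Sp(m)$ on a sum of copies of $\mathbb R^m$, $\mathbb C^m$ or $\mathbb H^m$. The trivial factor $SO(1)$ is allowed. By Wedderburn's theorem, this means that $\mathfrak g$ consists of all skew-symmetric elements of a matrix algebra $\mathcal A\ni I$ that is closed under transposition.

**Theorem 4.1.** *The following are equivalent.*

*(a) $G$ is classical.*

*(b) $\Omega$ has no circuit.*

*(c) The Frobenius error is a Lyapunov function for some $\eta>0$.*

*(d) The Frobenius error is a Lyapunov function for every $0<\eta\le1/4$.*

*(e) For almost every $A_0$ there is $\eta_0>0$ such that $\sum_t\ell_t<\infty$ for every $\eta<\eta_0$ and every input sequence.*

*If these conditions fail, there is a set of initial errors of positive measure from each of which, for every small $\eta$, some input sequence keeps $\ell_t$ above a positive constant for all $t$. The constant depends only on $G$.*

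*Proof.* **(b) ⇒ (a).** The weights, one from each pair, form a basis of $\mathfrak t$, so their values can be prescribed freely. For $H\in\mathfrak t$, the element with values $-\mu(H)^3$ is the matrix $H^3$. Hence $\mathfrak t$, and by conjugation $\mathfrak g$, is closed under cubes. (Closure under odd powers also governs Cayley transforms of representations [14]. The computation that follows is familiar from rings with involution [9].)

Let $X,Y\in\mathfrak g$. Differentiating $(Y+sX)^3$ shows that $XY^2+YXY+Y^2X\in\mathfrak g$. Also $XY^2-2YXY+Y^2X=[[X,Y],Y]\in\mathfrak g$. Therefore $XY^2+Y^2X\in\mathfrak g$.

Let $\mathcal S$ be the span of the squares of elements of $\mathfrak g$. Then $XY\in\mathfrak g+\mathcal S$, and

$$2XY^2=(XY^2+Y^2X)+\big([X,Y]Y+Y[X,Y]\big)\in\mathfrak g+\mathcal S.$$

So $\mathcal A=\mathbb RI+\mathfrak g+\mathcal S$ is the algebra generated by $\mathfrak g$. It is closed under transposition, and its skew-symmetric part is $\mathfrak g$.

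**(a) ⇒ (d).** The orthogonal projection onto $\mathcal A$ commutes with transposition and with multiplication by elements of $\mathcal A\supset G$. Let $X$ be the projection of $xx^T$. If $P\in\mathcal A$ is the spectral projection of $X$ for an eigenvalue $\lambda$, then $\lambda\operatorname{tr}P=x^TPx\in[0,1]$. Hence $0\preceq X\preceq I$. The update sends $A$ to $A(2\eta)$, where

$$A(s)=Ae^{sB},\qquad B=A^TX-XA.$$

Put $D(s)=\frac12(A(s)-A(s)^T)$, $D=D(0)$ and $Z=DX+XD$. Direct multiplication gives $B+ABA^T=-2Z$. Since $e^{sB}$ commutes with $B$, it follows that

$$A(s)B+BA(s)=-2ZA(s).$$

As $Z$ is skew-symmetric, this identity yields

$$\frac{d}{ds}\operatorname{tr}A(s)=\langle Z,D(s)\rangle,\qquad D'(s)=-ZA(s)-BD(s).\tag{6}$$

Let $\delta=\|X^{1/2}D\|$. Then $\langle Z,D\rangle=2\delta^2$ and $\|Z\|\le2\delta$. Also $\|BD\|=\|A^TXD-XDA\|\le2\delta$. By (6),

$$\frac{d}{ds}\Big(e^{sB}(D(s)-D)\Big)=-e^{sB}\big(BD+ZA(s)\big),$$

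so $\|D(s)-D\|\le4s\delta$. The derivative of the trace is therefore at least $2\delta^2-8s\delta^2$. Integrating,

$$\operatorname{tr}A(2\eta)-\operatorname{tr}A\ge4\eta(1-4\eta)\delta^2.$$

This proves (d), which implies (c).

**(c) ⇒ (b).** Write $\chi(H)=\operatorname{tr}e^H=m_0+\sum_{\nu\in\Omega}m_\nu e^{i\nu(H)}$, with $m_\nu>0$. Fix $\mu\in\Omega$, suppose that $\sin\mu(H)=0$, and apply (4) at $H+\varepsilon\mu$. The trace changes by

$$-4\eta\varepsilon\|\mu\|^2\cos(\mu(H))\,\partial_\mu\chi(H)+O(\varepsilon^2).$$

This is nonnegative for both signs of $\varepsilon$. Hence $\partial_\mu\chi$ vanishes on the subgroup $\{e^{2i\mu}=1\}$ of $T$.

Two characters $e^{i\nu},e^{i\nu'}$ agree on that subgroup exactly when $\nu-\nu'\in2\mathbb Z\mu$. By linear independence of characters,

$$\sum_{\nu'\in\Omega\cap(\nu+2\mathbb Z\mu)}m_{\nu'}\langle\nu',\mu\rangle=0\qquad(\mu,\nu\in\Omega).\tag{7}$$

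Suppose some weights $\mu$ and $\nu\ne\pm\mu$ are not orthogonal, and choose such a pair with $\|\mu\|$ maximal. By (7) there is a weight $\nu'\ne\nu$ in $\nu+2\mathbb Z\mu$ that is not orthogonal to $\mu$. Maximality gives $\|\nu\|,\|\nu'\|\le\|\mu\|$, while $\|\nu-\nu'\|\ge2\|\mu\|$. This forces $\nu=\pm\mu$, a contradiction. So weights that are distinct up to sign are orthogonal, and there is no circuit.

**(a) ⇒ (e).** Let $\Phi(A)=-\log\det\frac{I+A}2\in[0,\infty]$. The determinant is analytic and equals one at $I$, so $\Phi$ is finite almost everywhere. Its sublevel sets are compact. Since $AB=X-AXA$,

$$\frac{d}{ds}\Phi(A(s))\Big|_{s=0}=-\operatorname{tr}\big((I+A)^{-1}AB\big)=-\operatorname{tr}\big(X(I-A)\big)=-\ell/2,$$

where $\ell=2-2x^TAx$. Moreover $\|\Pi(A^Txx^T)\|=\|\Pi((A^Tx-x)x^T)\|\le\sqrt\ell$. For small $\eta$, Taylor's theorem near the set $\{\Phi\le\Phi(A_0)\}$ gives, inductively,

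$$\Phi(A_{t+1})\le\Phi(A_t)-\eta\ell_t+C\eta^2\ell_t,$$

with $C$ independent of the inputs and of $\eta$. Thus $\sum_t\ell_t\le2\Phi(A_0)/\eta$ for small $\eta$.

**(e) ⇒ (b), and the last assertion.** Take a circuit (3). By Lemma 3.1(iii), some $H_0$ has $\mu_j(H_0)\equiv2\pi/h$ for all $j$. Let $\mathfrak e$ be the span of the $\mu_j$. Since all $c_j$ are positive, there is $\kappa>0$ with $\max_j\mu_j(u)\ge\kappa\|u\|$ on $\mathfrak e$. Since $h\ge3$, there are $r,\sigma>0$ such that $\sin\mu_j(H_0+u)\ge\sigma$ for all $j$ whenever $\|u\|\le r$.

At $H=H_0+u+v$, with $u\in\mathfrak e$, $\|u\|\le r$ and $v\perp\mathfrak e$, present the input $x_{\mu_j}$ for which $\mu_j(u)$ is largest. The loss is at least $\sigma^2$. By (4), $v$ is unchanged and $u$ is replaced by some $u'\in\mathfrak e$ with

$$\|u'\|^2\le\|u\|^2-8\eta\sigma\kappa\|u\|+16\eta^2\max_j\|\mu_j\|^2.$$

The right side is convex in $\|u\|$. For small $\eta$ it is at most $r^2$ at both $\|u\|=0$ and $\|u\|=r$. Hence $\|u'\|\le r$, and the construction continues forever. These starting points contain an open subset of $T$, whose conjugates have positive measure by the Weyl integration formula. □

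The Lyapunov property therefore fails already for $SU(3)\subset SO(6)$, at every step size.

## 5 Convergence of updates

The inputs just constructed depend on the state of the learner. In registration, a fixed point-cloud is instead presented repeatedly in cyclic order, and more groups can be learned.

Call an open set $U\subset G$ a *well* for $\Sigma$ if

$$\max_{\partial U}F_\Sigma<\max_{\overline U}F_\Sigma<\operatorname{tr}\Sigma.$$

A well contains a trap, and it remains a well under small changes of $\Sigma$.

**Lemma 5.1.** *If no $\Sigma\succeq0$ has a well, then $\Omega$ is the edge set of a simple graph with no cycle of length five or more.*

*Proof.* First, the pointwise stabilizer $G_V$ of every subspace $V$ is connected. To see this, let $P$ be the projection onto $V$, so that $G_V$ is the set of global maxima of $F_P$. A component of $G_V$ not containing $I$ would have a neighborhood $U$ whose closure meets no other component. For small $\varepsilon>0$, this $U$ would be a well for $P+\varepsilon I$, whose only global maximum is $I$.

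Second, every circuit has all $c_j=1$. Let $V$ be a sum of planes of weights $\mu_2,\dots,\mu_k$. Then $G_V$ is a closed connected normal subgroup of the compact connected group $G_VT$, which has maximal torus $T$. So $G_V\cap T$ is a maximal torus of $G_V$, and in particular is connected. On it the character $e^{i\mu_1}$ takes values in the $c_1$-th roots of unity, and is therefore trivial. By Lemma 3.1(iii) it takes the value $e^{2\pi i/c_1}$. Hence $c_1=1$, and likewise for the other coefficients.

Third, every circuit has $k\le4$. Suppose that $k\ge5$, and put $\theta=2\pi/k<\pi/2$. Choose one plane for each $\mu_j$. Let $V$ be their sum, $P$ the projection onto $V$, and $J$ the sum of their quarter turns. By Lemma 3.1, $\Pi J=2\sum_j\mu_j=0$, and some $A\in T$ has $PA=P\cos\theta+J\sin\theta$. For $\xi\in\mathfrak g$ we have $\operatorname{tr}(J\xi)=\operatorname{tr}(J\xi^2)=0$, so

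$$F_P(Ae^\xi)=\cos\theta\,\Big(\operatorname{tr}P-\tfrac12\|\xi P\|^2\Big)+O(\|\xi\|^3).$$

The function $F_P$ descends to $G/G_V$, and $\xi P=0$ only when $\xi$ is tangent to $G_V$. Thus $AG_V$ is a nondegenerate local maximum on $G/G_V$, with value below $\operatorname{tr}P$. The preimage of a small ball around it is a well, a contradiction.

Finally, take one weight from each pair and express them in a basis chosen from among them. A basis exchange multiplies the determinant by a ratio of circuit coefficients, up to sign. So all bases have determinant $\pm1$, and the matrix is totally unimodular. We use two theorems of matroid theory [15].

- (Tutte) The matroid of a totally unimodular matrix is the cycle matroid of a graph unless it has $M^*(K_5)$ or $M^*(K_{3,3})$ as a minor.
- (Camion) Two totally unimodular matrices with the same zero pattern differ only by signs of rows and columns.

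The two excluded minors have circuits with six and five elements, respectively. Every circuit of a minor lies in a circuit of the original matroid, so neither minor occurs. The matroid is therefore that of a graph whose cycles all have length three or four. Camion's theorem, applied in a common basis, identifies the weights with its edge vectors up to sign. □

**Lemma 5.2.** *Suppose that $\Omega$ is the edge set of a simple graph with no cycle of length five or more. Then $G$ is trap-free. Moreover, for almost every $\Sigma\succ0$, the Hessian of $F_\Sigma$ has a positive eigenvalue at every critical point other than $I$.*

*Proof.* Let $A$ be a critical point with negative semidefinite Hessian and $F_\Sigma(A)<\operatorname{tr}\Sigma$. After conjugation, $A\in T$, with phases $\phi$. Delete the edges with $p_e=0$. Orient each remaining edge $e=(a,b)$ so that $\phi_a-\phi_b\equiv\theta_e\in[0,\pi]$. By (5), the restriction of $F_\Sigma$ to $T$ is a constant plus

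$$f(\phi)=\sum_ep_e\cos(\phi_a-\phi_b).$$

Criticality says that $p_e\sin\theta_e$ is a nonnegative circulation. Decompose it into directed cycles $C$ with coefficients $w_C>0$. Each $C$ has three or four edges, and its angles lie in $(0,\pi)$ and sum to a multiple of $2\pi$. They therefore sum to exactly $2\pi$.

The Hessian condition gives $\sum_ep_e\cos\theta_e\,(u_a-u_b)^2\ge0$ for all $u$. As in [12], add the cases $u_a=\cos\phi_a$ and $u_a=\sin\phi_a$. With $q(\theta)=\sin\theta-\tan(\theta/2)$, one has $\cos\theta(1-\cos\theta)=q(\theta)\sin\theta$ on $[0,\pi)$. Hence

$$0\le\sum_ep_e\cos\theta_e(1-\cos\theta_e)=\sum_Cw_C\sum_{e\in C}q(\theta_e)-2\sum_{\theta_e=\pi}p_e.\tag{8}$$

The function $q$ is strictly concave on $(0,\pi)$. The sum over a triangle is thus at most $3q(2\pi/3)<0$. The sum over a quadrilateral is at most $4q(\pi/2)=0$, with equality only if all four angles equal $\pi/2$. So (8) forces

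$$\theta_e\in\{0,\pi/2\}\quad\text{for every remaining edge.}\tag{9}$$

Since $F_\Sigma(A)<\operatorname{tr}\Sigma$, some edge $(a,b)$ has angle $\pi/2$. Let $u$ be the indicator of the vertices whose phase is congruent to $\phi_a$. Every edge with exactly one end in this set has angle $\pi/2$. Hence $f(\phi+su)=f(\phi)+c\sin s$, and $c=0$ by criticality. If $\phi$ were a local maximum of $f$, then so would be $\phi+su$ for small $s\ne0$. That point violates (9), which was derived only from the first- and second-order conditions on $f$. So $A$ is not a trap.

Now suppose also that $\Sigma\succ0$. No edge was deleted, so (9) gives $A^4=I$. Let $\xi\in\mathfrak t$ correspond to $u$. The function $F_\Sigma(Ae^{s\xi})$ is constant and the Hessian is semidefinite, so $\xi$ lies in its kernel. On a plane belonging to the edge $(a,b)$, the matrix $A\xi$ is $\pm I$. Hence the functional $M\mapsto\operatorname{tr}(MA\xi)$ is nonzero on symmetric matrices.

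The solutions of $A^4=I$ form finitely many conjugacy classes. For a representative $A$ of each class, let $L$ be the space of symmetric $M$ with $\operatorname{tr}(MA\zeta)=0$ for all $\zeta\in\mathfrak g$. Define a map from $G\times L$ to the symmetric matrices by

$$\Psi(g,M)=gMg^T.$$

Every positive definite matrix violating the second assertion is of the form $\Psi(g,\Sigma)$, with $A,\Sigma,\xi$ as above. The Hessian at $A$ is the form $(\zeta,\zeta')\mapsto\operatorname{tr}(\Sigma A\zeta\zeta')$, which is symmetric because $\Sigma\in L$. Therefore, for $\zeta\in\mathfrak g$,

$$\operatorname{tr}([\zeta,\Sigma]A\xi)=\operatorname{tr}(\Sigma A\xi\zeta)-\operatorname{tr}\big(\Sigma A(A^T\zeta A)\xi\big)=0.$$

The nonzero functional above thus annihilates $L+[\mathfrak g,\Sigma]$, the image of the differential of $\Psi$ at $(I,\Sigma)$. By equivariance, $\Psi(g,\Sigma)$ is a critical value of $\Psi$. By Sard's theorem, these values form a null set. □

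**Theorem 5.3.** *Fix $N\ge n$. The following are equivalent.*

*(a) $G$ is trap-free.*

*(b) $\Omega$ is the edge set of a simple graph with no cycle of length five or more.*

*(c) For almost every cloud of $N$ unit vectors and almost every $\hat R_0$, there is $\eta_0>0$ such that, under cyclic presentation with any $\eta<\eta_0$, $\hat R_t$ converges to $R_*$.*

*The convergence in (c) is geometric.*

*Proof.* One pass through the cloud maps $A$ to

$$A\exp\big(4\eta\,\Pi(A^T\Sigma)\big)+O(\eta^2),\tag{10}$$

uniformly on $G$.

Suppose that (b) fails. By Lemma 5.1, some $\Sigma\succeq0$ has a well $U$, so (a) fails. After scaling $\Sigma$ to trace $N$, we see that $U$ is a well for a nonempty open set of clouds. For any of them, choose a regular value $c$ strictly between $\max_{\partial U}F_\Sigma$ and $\max_{\overline U}F_\Sigma$. The set $U\cap\{F_\Sigma\ge c\}$ is compact, has interior points, and does not contain $I$. A pass moves $A$ by $O(\eta)$ and changes $F_\Sigma$ by $4\eta\|\nabla F_\Sigma\|^2+O(\eta^2)$. For small $\eta$, this change is positive on a fixed neighborhood of the level $c$. The set is therefore invariant under passes, and (c) fails.

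Suppose that (b) holds. Lemma 5.2 gives (a). Its exceptional matrices and the singular matrices form a null cone, which meets the hyperplane $\operatorname{tr}\Sigma=N$ in a null set. The map from clouds to this hyperplane is analytic on a connected manifold, and its image has interior points. It is thus a submersion almost everywhere, so almost every cloud avoids the null set. Fix such a cloud.

Every trajectory of the analytic gradient flow $\dot A=A\,\Pi(A^T\Sigma)$ converges to a critical point [13]. The points attracted to fixed points of a diffeomorphism that have an eigenvalue of modulus greater than one form a null set [11]. Applied to the time-one map, this shows that almost every trajectory converges to $I$.

Each update fixes $I$. So in the coordinates $A=e^\xi$, a pass has the form

$$\xi\mapsto\xi-4\eta\,\Pi(\xi\Sigma)+O(\eta\|\xi\|^2+\eta^2\|\xi\|).$$

We have $\langle\xi,\xi\Sigma\rangle\ge\lambda_{\min}(\Sigma)\|\xi\|^2$. Hence there is a fixed ball around $0$ on which, for all small $\eta$, a pass multiplies $\|\xi\|^2$ by at most $1-4\eta\lambda_{\min}(\Sigma)$. By (10), the passes approximate the flow on bounded time intervals, with time step $4\eta$. If the flow from $A_0$ converges to $I$, they enter this ball for all small $\eta$, and then converge geometrically. So do the iterates within each pass. □

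## 6 Classification results

The criterion of Theorem 5.3 can be turned into a list. Below, $G_1\cdot G_2$ denotes the image of $G_1\times G_2$ in the indicated tensor product.

**Theorem 6.1.** *Let $G$ be non-classical and irreducible on $\mathbb R^n$. Then $G$ is trap-free if and only if it is conjugate in $O(n)$ to a group in the following table, where $m\ge2$.*

| Group | Space | $n$ | Graph |
|---|---|---|---|
| $SU(3)$ | $\mathbb C^3$ | 6 | $K_3$ |
| $G_2$ | imaginary octonions | 7 | $K_3$ |
| $PSU(3)$ | adjoint | 8 | $K_3$ |
| $SU(4)$ | $\mathbb C^4$ | 8 | $K_{2,2}$ |
| $Spin(7)$ | spinors | 8 | $K_{2,2}$ |
| $PSp(3)$ | traceless Hermitian $3\times3$ matrices over $\mathbb H$ | 14 | $K_4$ |
| $PSU(4)$ | adjoint | 15 | $K_4$ |
| $U(m)\cdot Sp(1)$ | $\mathbb C^m\otimes_{\mathbb C}\mathbb C^2$ | $4m$ | $K_{2,m}$ |
| $SO(2m)\cdot U(1)$ | $\mathbb R^{2m}\otimes_{\mathbb R}\mathbb C$ | $4m$ | $K_{2,m}$ |
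| $SO(2m)\cdot Sp(1)$ | $\mathbb R^{2m}\otimes_{\mathbb R}\mathbb H$ | $8m$ | $K_{2,m}$ |
| $Sp(m)\cdot U(1)$ | $\mathbb H^m\otimes_{\mathbb C}\mathbb C$ | $4m$ | $K_{2,m}$ |
| $Sp(m)\cdot Sp(1)$ | $\mathbb H^m\otimes_{\mathbb H}\mathbb H$ | $4m$ | $K_{2,m}$ |

*Proof.* The edge sets of $K_3$, $K_4$ and $K_{2,m}$ are, respectively, the root system $A_2$, the root system $A_3=D_3$, and $\{\pm e_j\pm e_0:1\le j\le m\}$. These are the weights of the listed groups, which are therefore trap-free.

Conversely, let $G$ be trap-free, with graph $\Gamma$ and Weyl group $W$. The vectors $e_a-e_b$ lie on a sphere, so no element of $\Omega$ is the midpoint of two distinct elements of $\Omega\cup\{0\}$. Root strings are unbroken. Hence, for every root $\alpha$ with reflection $s_\alpha$ and every $\mu\in\Omega$,

$$\mu-s_\alpha\mu\in\{0,\pm\alpha\}\quad\text{unless }\mu=\pm\alpha.\tag{11}$$

The complexification of $\mathbb R^n$ is an irreducible module, or the sum of one and its dual. Let $\lambda$ be its highest weight. The weights of this module form the smallest set that contains $\lambda$ and, with each $\mu$, the root string from $\mu$ to $s_\alpha\mu$ for every $\alpha$. By (11), they lie in $W\lambda\cup\{0\}$. Thus $\Omega=\pm W\lambda$, and $W$ is transitive on the edges of $\Gamma$. It also follows that $\Omega$ and the root system determine $G$ up to conjugacy.

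*Suppose that some weight is a root.* Then $\Omega$ is one orbit of roots and spans $\mathfrak t$, so $\mathfrak g$ is simple. By (11), if there are two root lengths, $\Omega$ consists of the short roots. Types $A_1$ and $B_r$, including $C_2=B_2$, give classical groups. For $C_r$ and $D_r$ with $r\ge4$, and for types $E$ and $F$, the set $\Omega$ contains $D_4$. The expansion of the highest root of $D_4$ is a circuit with a coefficient $2$, which is impossible. Type $A_r$ gives the graph $K_{r+1}$, so $r\le3$. The remaining types $A_2,A_3,C_3,G_2$ give $PSU(3)$, $PSU(4)$, $PSp(3)$ and $G_2$.

*Suppose that no weight is a root.* Then (11) determines each root, up to sign, from its reflection. By Theorem 4.1, $\Gamma$ has a cycle, so by transitivity every edge lies on a cycle. The spans of the blocks of $\Gamma$ are independent, have dimension at least two, and are permuted by $W$. A reflection $s$ cannot move one of them to another, since $s-1$ has rank one. So there is a single block.

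Adding ears to a longest cycle shows that a 2-connected simple graph with no cycle longer than four is $K_3$, $K_4$, $K_{2,m}$, or $K_{2,m}$ with an edge joining the two vertices of the first class, where $m\ge2$. In the last graph, the added edge lies in more triangles than the others, contradicting transitivity. Three cases remain.

- **$K_3$ or $K_4$.** Here $\Omega$ is itself a root system. The reflection in $\mu\in\Omega$ produces both differences $\mu$ and $2\mu$, which (11) excludes. For $K_4$, the other reflections preserving $\Omega=\{\pm e_i\pm e_j\}$ are the coordinate sign changes, and they are not transitive. For $K_3$, there are three other reflections of the hexagon. Transitivity requires two of them, hence all three, and gives $SU(3)$.

- **$K_{2,m}$ with $m\ge3$.** The pairs $e_j\pm e_0$ are the pairs of edges that lie on exactly the same cycles. A linear symmetry therefore permutes their planes and preserves the common line $\mathbb Re_0$. So it is a signed permutation of $e_1,\dots,e_m$ together with $e_0\mapsto\pm e_0$. By (11), the roots lie in $C_m\cup\{\pm2e_0\}$. By transitivity, the part in $C_m$ contains $A_{m-1}$ after changes of sign, and so equals $A_{m-1}$, $D_m$ or $C_m$. Each may occur with or without $\pm2e_0$, except that $A_{m-1}$ alone is not transitive. These are the five families.

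- **$K_{2,2}$.** The weights are the vertices of a cube, and the roots lie in $B_3$. If $W$ preserves one of the three axes, take that axis as $\mathbb Re_0$ and argue as in the previous case. Otherwise the root system is $A_2$, $D_3$ or $B_3$. The first fixes a diagonal of the cube and is not transitive. The other two give $SU(4)$ and $Spin(7)$. □

For example, the threshold $m=5$ found in [3] for the trace on $SU(m)$ is also the threshold for arbitrary noise-free data. Least-squares learning of a unitary channel $\rho\mapsto U\rho U^*$ on $\mathbb C^d$, from exact pairs of density matrices, corresponds to the graph $K_d$. It is free of spurious local minima for all training sets exactly when $d\le4$, and thus for at most two qubits. Finally, $SO(3)$ acting on spherical harmonics of any degree at least two has weights $\mu$ and $2\mu$, so it has traps for suitable data.

## 7 Conclusion

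This paper characterized the closed connected subgroups of $SO(n)$ to which the stability theorem of [2] extends, and the larger class on which noise-free registration is trap-free. The first class consists of the groups whose weights form a forest. The second consists of those whose weights form a graph with no cycle longer than four. The results concern noise-free data, the constant $1/4$ in Theorem 4.1 has not been optimized, and the admissible step size in Theorem 5.3 depends on the point-cloud and the initial error.

## References

[1] R. Arora. On learning rotations. In *NIPS*, 2009.

[2] R. Arora and W. A. Sethares. An efficient and stable algorithm for learning rotations. In *ICPR*, 2010.

[3] P. Birtea, I. Caşu, and D. Comănescu. Constraint optimization and SU(N) quantum control landscapes. arXiv:2103.11132, 2021.

[4] N. Bourbaki. *Lie Groups and Lie Algebras, Chapters 7–9*. Springer, 2005.

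[5] C. Doran, D. Hestenes, F. Sommen, and N. Van Acker. Lie groups as spin groups. *J. Math. Phys.*, 34, 1993.

[6] T. Frankel. Critical submanifolds of the classical groups and Stiefel manifolds. In *Differential and Combinatorial Topology*. Princeton Univ. Press, 1965.

[7] C. Gorodski and G. Thorbergsson. Representations of compact Lie groups and the osculating spaces of their orbits. arXiv:math/0203196, 2002.

[8] E. Hazan, S. Kale, and M. K. Warmuth. Learning rotations with little regret. In *COLT*, 2010.

[9] I. N. Herstein. *Topics in Ring Theory*. Univ. of Chicago Press, 1969.

[10] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 76, 1954.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

[12] S. Ling, R. Xu, and A. S. Bandeira. On the landscape of synchronization networks: a perspective from nonconvex optimization. *SIAM J. Optim.*, 29, 2019.

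[13] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

[14] J. Lu and K. Ye. The Cayley transform on representations. Preprint, 2024.

[15] J. Oxley. *Matroid Theory*, 2nd edition. Oxford Univ. Press, 2011.

[16] D. A. Wiley, S. H. Strogatz, and M. Girvan. The size of the sync basin. *Chaos*, 16, 2006.

[17] R.-B. Wu, M. A. Hsieh, and H. Rabitz. Role of controllability in optimizing quantum dynamics. *Phys. Rev. A*, 83, 2011.
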